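# Freshness and optimal load in multi-hop satellite networks with ground traffic at every node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $K$ satellites that relay updates of one common process to a ground station, which keeps the freshest update received. The links are unit-rate exponential First Come First Served (FCFS) queues. Poisson traffic of total rate $\rho<1$ may enter at any of them, so updates are delivered out of order. We show that the Age of Information (AoI) is distributed as a first exit time in the time-reversed network. This gives a closed form for the average AoI with two nodes, and an estimate with an explicit error bound for every $K$ and every distribution of the traffic. With equally loaded satellites and fixed $\rho$, the average AoI is $\sqrt{\pi K/(2\rho(1-\rho))}-2/3+o(1)$ as $K\to\infty$. The age-optimal utilization then tends to $1/2$, whereas it tends to $0$ when all traffic enters at the far end. Other traffic distributions give any limit in $(0,1)$, or a jump from $0$ to $1$.

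## I. Introduction

A low Earth orbit constellation has few ground stations, so an update often crosses several inter-satellite links before it is downloaded. Soret, Ravikanti and Popovski [1] modeled this route as M/M/1 queues in series and studied its AoI [2]. They also let every satellite collect ground traffic, and considered a single age for the total traffic. For two nodes they evaluated it as a weighted average over the two entry points. For $K$ equally loaded nodes they used simulation, and reported that the best utilization decreases with $K$, as it does with a single entry point.

We ask where this utilization ends up in a long chain, and how fresh the ground station can then be. We assume that all updates describe the same process and that the station ignores obsolete ones. An update collected near the station can then make many packets obsolete while they are still in transit. The age is a minimum over dependent packets, which a weighted average does not capture.

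Earlier analyses of FCFS chains do not treat this effect. The bounds in [3] concern the age of one source among cross traffic. The work [4] uses reversibility but is restricted to paths without overtaking. With one entry point, the average age of two queues is given in [5], and [6] bounds it for $K$ queues within an interval of width $O(\sqrt K/(1-\rho))$. Out-of-order delivery has been studied for two parallel queues [7] and for infinitely many servers, where the age is expressed by a minimum of arrival times plus independent delays [8]. The closest scaling law is the $\sqrt{\pi n/2}$ growth of version age in gossip rings of $n$ nodes [9]. That model has no queues, and hence no congestion to trade against the update rate.

Section II describes the model and its time reversal. Section III estimates the average AoI for any traffic profile and solves the two-node case. Section IV finds the limit of the optimal utilization for two families of profiles. Section V determines the age of equally loaded nodes up to a vanishing error, and Section VI concludes.

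## II. Setting the scene

We number the nodes by their distance from the ground, so node $j$ is satellite $K+1-j$ of [1]. Node $j$ forwards to node $j-1$, and node $1$ is the downlink. Buffers are infinite and FCFS. Service times are independent and exponential with rate $1$.

Updates are generated as a Poisson process of rate $\rho\in(0,1)$. Each enters at an independent random node $L\in\{1,\dots,K\}$, whose law we call the *traffic profile*. Put

$$v=1-\rho,\qquad \rho_j=\rho P(L\ge j),\qquad \alpha_j=1-\rho_j\ge v .$$

The age $\Delta(t)$ is $t$ minus the largest generation time among the updates delivered by $t$. The system is stationary. We write $\Delta=\Delta(0)$ and $\bar\Delta=E[\Delta]$.

In the *reversed network*, customers arrive at node $1$ as a Poisson process of rate $\rho$. Each has an independent mark distributed as $L$, visits nodes $1,\dots,L$ under FCFS, and exits. We use two classical facts.

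* **(F1)** The stationary queue-length process of the satellite network, run backwards, is that of the reversed network. At a fixed time the queue lengths are independent and geometric with parameters $\rho_j$ [10].
* **(F2)** A customer inserted at a fixed time into the stationary reversed network spends independent exponential times, of rates $\alpha_1,\alpha_2,\dots$, at the nodes it visits. This is the sojourn time theorem for overtake-free paths [11].

Expected sums over Poisson arrivals are computed by inserting a customer (the Mecke formula).

Customers arriving after time $0$ are called *new*, and the others *old*. New customer $i\ge1$ has arrival time $a_i$, mark $L_i$ and network time $T_i$.

**Theorem 1.** *The age satisfies*

$$\Delta\overset{d}{=}\min_{i\ge1}\,(a_i+T_i).\tag{1}$$

*For fixed $\rho$, a stochastically larger $L$ gives a stochastically larger $\Delta$. For a fixed profile, $\rho\bar\Delta$ is nondecreasing in $\rho$.*

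*Proof.* The jumps of the queue-length vector determine all arrivals and departures. Within a busy period of a node, FCFS matches the $k$th arrival with the $k$th departure, and this matching is unchanged when time is reversed. By (F1), an update generated at time $-d$ and delivered at time $-a$ becomes a customer who arrives at $a$ and exits at $d$. The age at time $0$ is the smallest $d$ with $a>0$, which is (1).

In the reversed network, every node serves its customers in their order of arrival to the network. A customer's departure time from node $j$ is its service time plus the larger of two times: its own arrival at $j$, and the last departure from $j$ of an earlier customer with mark at least $j$. Exit times are therefore nondecreasing in all marks and service times. This holds for a system started empty at any time, and so in the stationary limit. Coupling the marks proves the second claim. For the third, multiply time by $\rho$: arrivals then have rate $1$ and service times have mean $\rho$. ∎

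Thus, for the age defined here, moving traffic towards the station always helps, as suggested by the two-node results of [1]. From now on we work in the reversed network and identify $\Delta$ with the minimum in (1).

## III. Average Age of Information with an arbitrary traffic profile

### A. Analysis with $K$ nodes

Suppose that every hop took exactly $1/v$, the mean delay of the downlink. The age would be $B=\min_i(a_i+L_i/v)$, whose mean is

$$\Phi(\rho)=\frac1v\int_0^\infty\exp\Big(-\frac\rho v\,E[(x-L)^+]\Big)\,dx.\tag{2}$$

**Theorem 2.** *For every $K$, every profile and every $\rho\in(0,1)$,*

$$|\bar\Delta-\Phi|\le4\sqrt{\frac{\Phi\ln\Phi}{1-\rho}} .$$

*Proof.* Let $\tau_j=\sum_{k\le j}1/\alpha_k$. By (F2), the network time $T$ of an inserted customer with mark $j$ has mean $\tau_j$ and variance $\sum_{k\le j}\alpha_k^{-2}\le\tau_j/v$. Put $A=\min_i(a_i+\tau_{L_i})$ and $\bar A=E[A]$. Then

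$$\Phi\ge\bar A\ge1/\rho+1/v\ge4 .$$

The points $a_i+\tau_{L_i}$ form a Poisson process with the convex mean function $M(t)=\rho E[(t-\tau_L)^+]$.

*Upper bound.* If customer $i^*$ attains $A$, then $\Delta\le A+|T_{i^*}-\tau_{L_{i^*}}|$. A customer inserted at time $a$ with mark $j$ is the minimizer with probability $e^{-M(a+\tau_j)}$. The Mecke formula and the Cauchy–Schwarz inequality give

$$\bar\Delta-\bar A\le\int_0^\infty\sqrt{t/v}\;e^{-M(t)/2}\,dM(t).$$

The inverse $t(y)$ of $M$ is positive and concave for $y>0$, so $t(2y)\le2t(y)$. Hence

$$\bar\Delta-\bar A\le\sqrt{8/v}\int_0^\infty\sqrt{t(y)}\,e^{-y}dy=\sqrt{8/v}\;E[\sqrt A]\le\sqrt{8\bar A/v}.\tag{3}$$

*Lower bound.* Let $0<\delta<1$ and $\theta=2v\delta$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, an inserted customer with mark $j$ satisfies

$$E[e^{-\theta T}]=\prod_{k\le j}(1+\theta/\alpha_k)^{-1}\le e^{-\theta(1-\delta)\tau_j}.$$

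Put $\xi_i=(1-\delta)(a_i+\tau_{L_i})-(a_i+T_i)$. Then $\Delta\ge(1-\delta)A-\sup_i\xi_i$, and

$$E\Big[\sum_ie^{\theta\xi_i}\Big]\le\rho\int_0^\infty e^{-\theta\delta a}\,da=\frac{\rho}{2v\delta^2}.$$

Choose $\delta^2=\ln\bar A/(2v\bar A)$, so that the right side is at most $\bar A$. Jensen's inequality gives $E[\sup_i\xi_i]\le\theta^{-1}\ln\bar A=\delta\bar A$. Therefore

$$\bar\Delta\ge(1-2\delta)\bar A=\bar A-\sqrt{2\bar A\ln\bar A/v}.\tag{4}$$

If the chosen $\delta$ is at least $1$, then (4) is trivial.

*Comparison of $\bar A$ and $\Phi$.* Let $\gamma=\sqrt{v/\Phi}$. If $\gamma\ge\rho$, then $\tau_j\ge j$ gives $A\ge vB$, so $\bar A\ge\Phi-\gamma\Phi$.

Otherwise, let $k$ be the least index with $\rho P(L\le k)\ge\gamma$. Then $\alpha_j\le v+\gamma$ for $j\le k$, so

$$A\ge\frac v{v+\gamma}\min(B,k/v).$$

Moreover, $(B-k/v)^+$ is at most the first arrival time of a mark not exceeding $k$, and that time has mean at most $1/\gamma$. In both cases,

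$$\bar A\ge\Phi-\frac1\gamma-\frac{\gamma\Phi}v=\Phi-2\sqrt{\Phi/v}.\tag{5}$$

Combining (3)–(5) and $\ln\Phi>1$ proves the theorem. ∎

### B. Analysis with two nodes

As in [1], let a fraction $p\in(0,1]$ of the traffic enter at the far satellite. Put $q=1-p$, $\alpha=1-p\rho$ and $w=1+q\rho$. For $s>0$, let $\beta_s$ be the positive root of $\beta^2+(s+v)\beta=\rho(s+q)$, and define

$$c_s=\frac q{(s+q)(s+\beta_s)},\qquad \Lambda(\beta)=\frac1{1+\beta}\Big(1-\frac{\rho^2\beta}{v+\beta}\Big),$$

$$\Theta(\beta)=\frac{\rho v}{1+\alpha+\beta}\Big(1+\frac1w+\frac w{v+\beta}\Big),\qquad I_s=\frac{\Theta(0)}{s+q}+c_s\Theta(\beta_s).$$

**Proposition 1.** *For $K=2$,*

$$\bar\Delta=\frac1{\rho v}-\rho+p\Big(\frac1{1+q}+c_1\Lambda(\beta_1)+I_\alpha-I_1\Big).\tag{6}$$

*Proof.* Let $V$ be the workload of node $1$ at time $0$. It is zero with probability $v$, and otherwise exponential with rate $v$. Customer $1$ leaves node $1$ at time $d=\max(a_1,V)+S$, where $S$ is its service time. Thus $E[d]=1/(\rho v)-\rho$.

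If $L_1=1$, then $\Delta=d$. Otherwise $\Delta=d+\min(W,W')$. Here $W$ is the time customer $1$ spends at node $2$, and $W'$ is the time after $d$ until a customer exits the network from node $1$. They are independent given $(a_1,V,S)$.

The initial queue at node $1$ is geometric. Given $V>0$ and its value, the departures from node $1$ during $(0,V)$ are therefore Poisson with rate $\rho$. Node $2$ stays in equilibrium until $V$, when the last old customer joins it with probability $p$. Just after $V$, node $2$ is busy with probability $\kappa=p\rho$ if $V=0$, and $\kappa=pw$ if $V>0$. When it is busy, its workload is exponential with rate $\alpha$. It follows that

$$P(W>y\mid a_1,V,S)=e^{-y}+\frac{\kappa e^{-\alpha(d-V)}}{p\rho}\,(e^{-\alpha y}-e^{-y}).$$

Let $\psi_k=\int_0^\infty e^{-sy}P(W'>y)\,dy$ when node $1$ holds $k$ customers just after $d$. Then $(s+\rho)\psi_0=1+\rho\psi_1$ and

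$$(s+\rho+1)\psi_k=1+\rho\psi_{k+1}+p\psi_{k-1},\qquad k\ge1.$$

The bounded solution is $\psi_k=1/(s+q)+c_s(1-\beta_s/\rho)^k$. Given $(a_1,V,S)$, the number $k$ is Poisson with mean $\rho(d-a_1)$, so the last power averages to $e^{-\beta_s(d-a_1)}$.

Separating the cases $V=0$, $0<V<a_1$ and $V>a_1$ gives

$$E[e^{-\beta(d-a_1)}]=\Lambda(\beta),\qquad E[\kappa e^{-\alpha(d-V)-\beta(d-a_1)}]=p\rho\,\Theta(\beta).$$

Integrating the product of the conditional tails of $W$ and $W'$ yields (6). ∎

### C. Numerical evaluation

As $p\to0$, equation (6) becomes the M/M/1 age of [2]. At $p=1$ it becomes $1/\rho+2+2\rho^2/v+\rho^2/(2-\rho)$, the known two-queue value [5], [6, Thm. 2]. The table evaluates (6).

| | $p=0$ | $p=0.5$ | $p=0.8$ | $p=1$ |
|---|---|---|---|---|
| $\rho=0.5$ | 3.50 | 3.97 | 4.51 | 5.17 |
| $\rho=0.9$ | 10.21 | 10.71 | 11.92 | 20.05 |

At $\rho=0.9$, collecting one fifth of the updates at the downlink satellite removes more than four fifths of the age added by the second hop.

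## IV. Age-optimal utilization

Consider one profile for each $K$, and let $\Delta_K^*=\inf_\rho\bar\Delta_K(\rho)$. We denote by $\rho_K^*$ any sequence of loads with $\bar\Delta_K(\rho_K^*)=\Delta_K^*+o(1)$. Exact minimizers are one such sequence.

**Theorem 3.** *Let $K\to\infty$.*

*(a) Let $P(L\le j)=F(j/K)$, where $F$ is a fixed distribution function on $[0,1]$ with $F(x)\sim cx^a$ as $x\downarrow0$, for some $a,c>0$. For fixed $\rho$,*

$$\bar\Delta_K(\rho)\sim\Gamma\Big(\frac{a+2}{a+1}\Big)\left(\frac{(a+1)K^a}{c\,\rho(1-\rho)^a}\right)^{1/(a+1)}.\tag{7}$$

*Moreover, $\rho_K^*\to1/(1+a)$, and $\Delta_K^*$ is asymptotic to (7) at that load.*

*(b) Let $P(L=1)=c/K$ and $P(L=K)=1-c/K$, with $c\ge0$ fixed. Then $\Delta_K^*\sim K/\max(1,c)$. The load $\rho_K^*$ tends to $0$ if $c<1$ and to $1$ if $c>1$.*

*Proof.* Put $g_K(x)=E[(x-L)^+]=\int_0^xP(L\le y)\,dy$. In case (a), take $\ell=K^{a/(a+1)}$, so that $g_K(\ell x)\to cx^{a+1}/(a+1)$. In case (b), take $\ell=K$, so that $g_K(\ell x)$ tends to $cx$ for $x<1$ and to infinity for $x>1$.

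By convexity, $g_K(\ell x)\ge xg_K(2\ell)/2$ for $x\ge2$. Dominated convergence in (2) therefore gives $\Phi_K(\rho)/\ell\to\varphi(\rho)$. In case (a), $\varphi$ is the coefficient of $\ell$ in (7). In case (b),

$$\varphi(\rho)=(1-e^{-z})\Big(\frac1c+\frac1z\Big),\qquad z=\frac{c\rho}{1-\rho},$$

with $\varphi(\rho)=1/(1-\rho)$ if $c=0$. By Theorem 2, also $\bar\Delta_K(\rho)/\ell\to\varphi(\rho)$.

Extend $\varphi$ to $[0,1]$ by its limits, which may be infinite. We claim that

$$\liminf_K\bar\Delta_K(r_K)/\ell\ge\varphi(\rho)\quad\text{whenever }r_K\to\rho\in[0,1].$$

If $\rho>0$ and $r<\rho$, Theorem 1 gives $\bar\Delta_K(r_K)\ge(r/r_K)\bar\Delta_K(r)$ for large $K$. Let $K\to\infty$ and then $r\uparrow\rho$.

If $\rho=0$, equation (2) gives $\Phi_K(r_K)\ge(1-r)\Phi_K(r)\to\infty$ for every fixed $r\in(0,1)$. Theorem 2 shows that $\bar\Delta_K(r_K)\sim\Phi_K(r_K)$, and we let $r\downarrow0$. This proves the claim.

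Consequently $\Delta_K^*/\ell\to\min\varphi$, and every limit point of $\rho_K^*$ minimizes $\varphi$. In case (a), the only minimizer is $1/(1+a)$. In case (b), $\varphi(0)=1$ and $\varphi(1)=1/c$. The inequality $(1-e^{-z})(1+1/z)>1$ shows that all interior values exceed $\min(1,1/c)$. For $c=0$ this is immediate. ∎

In case (a), the limit depends only on the exponent of the profile near the station. It maximizes $\rho(1-\rho)^a$, which is Kleinrock's generalized power for an M/M/1 queue [12]. Case (b) shows that the best utilization can increase with the number of hops. If a small fixed share $b$ of the traffic enters at the downlink and the rest at the far end, it moves from near $0$ to near $1$ as $K$ passes about $1/b$.

## V. Average Age of Information with equally loaded nodes

Let $L$ be uniform on $\{1,\dots,K\}$, the traffic profile simulated in [1].

**Theorem 4.** *As $K\to\infty$, uniformly for $\rho$ in compact subsets of $(0,1)$,*

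$$\bar\Delta_K(\rho)=\sqrt{\frac{\pi K}{2\rho(1-\rho)}}-\frac23+o(1).\tag{8}$$

*Consequently, $\Delta_K^*=\sqrt{2\pi K}-\frac23+o(1)$ and $\rho_K^*=\frac12+o(K^{-1/4})$.*

The constant term depends on the correlations between packets, which we describe first. All estimates below are uniform on compact sets of $\rho$.

### A. Fluctuations in a plain tandem

Consider a stationary *plain tandem*, in which every customer visits every node. Let $N(s)$ count the arrivals in $(0,s]$, and let $Q_k(s)$ be the queue lengths. Each $Q_k(s)$ has mean $\rho/v$ and variance $\rho/v^2$. Define

$$h_j(s)=N(s)-\sum_{k\le j}Q_k(s).$$

By FCFS, $h_j(s)^+$ is the number of new customers that have left node $j$ by time $s$. We use the centered variables

$$\tilde h_j(s)=h_j(s)-\rho s+\frac{j\rho}v,\quad \tilde N(s)=N(s)-\rho s,\quad \tilde Q(y)=\sum_{k\le y}\Big(Q_k(0)-\frac\rho v\Big).$$

The processes $\tilde N$ and $\tilde Q$ are independent.

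**Lemma 1.** *For $j\ge1$ and $s\ge0$, up to an error of $L^2$ norm $O(j^{3/8})$,*

$$\tilde h_j(s)=\begin{cases}\tilde N(s-j/v^2),&j\le v^2s,\\-\tilde Q(j-v^2s),&j>v^2s.\end{cases}$$

This transport of fluctuations goes back to Ferrari and Fontes [13], and the sharp exponent $1/3$ is known [14]. We give a short proof, using the comparison of densities from [15], to have uniformity in $\rho$.

*Proof.* By stationarity and Burke's theorem [10], $h_{k+j}(y+s)-h_k(y)$ has the law of $h_j(s)$. In the first case we apply this to $h_j(s)-h_0(s-j/v^2)$. In the second we apply it to $h_j(s)-h_k(0)$ with $k=j-\lfloor v^2s\rfloor$, where rounding costs $O(1)$ in $L^2$. It therefore suffices to prove $\operatorname{Var}h=O(j^{3/4})$ for $h=h_j(s)$ and $s=j/v^2$.

At this $s$, both $N(s)$ and $N(s)-h$ have variance $j\rho/v^2$. Hence

$$\operatorname{Var}h=2\operatorname{Cov}(h,N(s))=2\rho f'(\rho),$$

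where $f(r)$ is the mean of $h$ when the arrival rate after time $0$ is changed to $r$.

Generate the services by unit-rate Poisson clocks $C_k$. The queueing recursion reads

$$h_k(y)=\min\Big\{h_k(0)+C_k(0,y],\ \min_{0\le z\le y}\big(h_{k-1}(z)+C_k(z,y]\big)\Big\}.$$

Iterating it gives $h=\min(\Gamma_1,\Gamma_2)$ with $\Gamma_1=\min_{0\le y\le s}(N(y)+\zeta(y))$. Here $\zeta$ depends only on the clocks, and $\Gamma_2$ only on the clocks and the initial queues.

An extra arrival at time $z$ raises $h$ by one exactly when the minimum over $y\ge z$ is strictly below both $\Gamma_2$ and the minimum over $y<z$. Otherwise it leaves $h$ unchanged. Further arrivals can only make this condition fail. So $f'$ is nonincreasing.

Let $h^r$ be the same variable for a stationary tandem of load $r\in[\rho/2,\rho]$, built on the same clocks. The minimum representation gives $f(r)\ge E[\min(h^r,h^\rho)]$. The variable $h^r$ has variance $O(j)$ and mean $rs-jr/(1-r)$, whose derivative vanishes at $r=\rho$. Thus

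$$f'(\rho)\le\frac{f(\rho)-f(\rho-\delta)}\delta=O\big(j\delta+\sqrt j/\delta\big).$$

Taking $\delta=\rho j^{-1/4}/2$ completes the proof. ∎

### B. Proof of Theorem 4

Put $J=\rho v$, $\varepsilon=1/K$, $n=\sqrt K$, $t_0=n\ln K$ and $m=\lceil2t_0\rceil$. We estimate $P(\Delta>t)$ uniformly for $0\le t\le t_0$.

A quantity is *negligible* if it is $O(K^{-D})$ for every $D$. We write $O_*(n^b)$ for a variable whose $L^r$ norm is $O(n^{b+\eta})$ for every $r<\infty$ and $\eta>0$.

*Step 1: a product formula.* Let new customers ignore their marks and visit all nodes, while old customers exit as before. Let $G(i,j)$ be the time at which new customer $i$ leaves node $j$. This system agrees with the reversed network until the first exit of a new customer, so $\Delta=\min_iG(i,L_i)$. The marks $L_i$, $i\ge1$, are independent of $G$.

Let $x_i$ count the nodes among $1,\dots,m$ that customer $i$ has left by time $t$. The probability that customer $1$ completes $m$ services by time $t\le m/2$ is negligible. Hence, up to a negligible error,

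$$P(\Delta>t)=E[Z],\qquad Z=\prod_{i\ge1}(1-\varepsilon x_i).$$

Next let the last old customer, numbered $0$, also visit all nodes. Denote this system by primes. Couple the two systems by Poisson service clocks, so that a customer leaves a node at the first ring after reaching the head of its queue. Induction on $i$ and $j$ gives

$$G'(i-1,j)\le G(i,j)\le G'(i,j),\qquad i\ge1 .$$

Therefore $(1-\varepsilon m)Z'\le Z\le Z'$. Also $Z=Z'$ unless $L_0<m$, which has probability at most $\varepsilon m$. It follows that

$$0\le E[Z']-E[Z]\le(\varepsilon m)^2.\tag{9}$$

*Step 2: a change of measure.* Customer $0$ arrives at time $-X$, where $X$ is exponential with rate $\rho$. Given $X$, the earlier arrivals are Poisson. By (F2), its times $Y_k$ at the nodes of the primed system are independent, independent of $X$, and exponential with rates $\alpha_k=v+\rho\varepsilon(k-1)$.

The old customers affect $Z'$ only through $X,Y_1,\dots,Y_m$. In the plain tandem the same description holds with all rates equal to $v$. Writing $E_0$ for the plain tandem, we obtain

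$$E[Z']=E_0[RZ],\qquad R=\prod_{k\le m}\frac{\alpha_k}v\,e^{-(\alpha_k-v)Y_k}.$$

Here $E_0[R]=1$ and $E_0[R^2]\le\exp\big(\sum_{k\le m}(\alpha_k-v)^2/v^2\big)=O(1)$. Furthermore,

$$\ln R=-\rho\varepsilon U+O(\varepsilon^2m^3),\qquad U=\sum_{k\le m}(k-1)\Big(Y_k-\frac1v\Big)=O_*(n^{3/2}).\tag{10}$$

Steps 3 and 4 take place in the plain tandem.

*Step 3: expansion.* Put $H=\sum_ix_i=\sum_{j\le m}h_j(t)^+$ and $\tilde H=H-E_0[H]$. By (F2), an inserted customer completes hops as a Poisson process of rate $v$. Thus $E_0[H]=Jt^2/2$ up to a negligible error.

Each $\tilde h_j(t)$ is $O_*(n^{1/2})$, since it is the difference of a centered Poisson variable and a centered sum of independent geometric variables. Outside an event of negligible probability, $h_j(t)$ has the sign of its mean unless $|j-vt|\le n^{1/2+\eta}$. Hence

$$\tilde H=\sum_{j\le vt}\tilde h_j(t)+O_*(n)=O_*(n^{3/2}),\tag{11}$$

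$$\sum_ix_i^2=\sum_{j\le m}(2j-1)h_j(t)^+=\frac{\rho v^2t^3}3+O_*(n^{5/2}).$$

Since $\sum_i(\varepsilon x_i)^3\le N(t)(\varepsilon m)^3=O_*(n^{-2})$, we get

$$\ln Z=-\frac{J\varepsilon t^2}2-\varepsilon\tilde H-\frac{\rho v^2\varepsilon^2t^3}6+O_*(n^{-3/2}).$$

Both $\ln R$ and $\ln Z+J\varepsilon t^2/2$ are $O_*(n^{-1/2})$. On the event that both have absolute value at most $1$, Taylor expansion gives

$$e^{J\varepsilon t^2/2}RZ=R-\varepsilon\tilde H+\varepsilon^2\Big(\frac{\tilde H^2}2+\rho U\tilde H-\frac{\rho v^2t^3}6\Big)+O_*(n^{-3/2}).$$

The complementary event has negligible probability. Its contribution is negligible by the Cauchy–Schwarz inequality, because $Z\le1$ and $E_0[R^2]=O(1)$. Up to a negligible error, we conclude that

$$E_0[RZ]=e^{-J\varepsilon t^2/2}\Big[1+\varepsilon^2\Big(\frac{\operatorname{Var}H}2+\rho\operatorname{Cov}(U,H)-\frac{\rho v^2t^3}6\Big)+O(n^{-3/2+\eta})\Big].\tag{12}$$

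*Step 4: the variance and covariance.* By (11) and Lemma 1, with an $L^2$ error of $O(n^{11/8+\eta})$,

$$\tilde H=v^2\int_0^t\tilde N(s)\,ds-\int_0^{Jt}\tilde Q(y)\,dy.\tag{13}$$

To treat $U$, put $\tilde Y(k)=\sum_{i\le k}(Y_i-1/v)$. Nodes $1,\dots,k$ are cleared of old customers at time $b_k=(k/v+\tilde Y(k)-X)^+$, so $h_k(b_k)=0$.

By Burke's theorem, $h_k(\cdot)-h_k(0)$ is a Poisson process of rate $\rho$. Since $b_k-k/v=O_*(n^{1/2})$, the maximal inequality for this process around time $k/v$ gives

$$h_k(k/v)=-\rho\tilde Y(k)+O_*(n^{1/4}).$$

The left side has mean zero, and Lemma 1 approximates it by $-\tilde Q(\rho k)$. Since $U=\sum_{k=1}^{m-1}(\tilde Y(m)-\tilde Y(k))$, we have, again with an $L^2$ error of $O(n^{11/8+\eta})$,

$$U=\frac1\rho\int_0^m\big(\tilde Q(\rho m)-\tilde Q(\rho x)\big)\,dx.\tag{14}$$

The covariance function of $\tilde N$ is $\rho\min(s,s')$, and that of $\tilde Q$ is $(\rho/v^2)\min(y,y')+O(1)$. Also $Jt\le\rho m$. Equations (13) and (14) give, with errors $O(n^{23/8+\eta})$,

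$$\operatorname{Var}H=\frac{\rho v^4t^3}3+\frac\rho{v^2}\,\frac{(Jt)^3}3=\frac{J(v^3+\rho^3)t^3}3,$$

$$\operatorname{Cov}(U,H)=-\frac1{v^2}\int_0^{Jt}\!\!\int_0^m(y-\rho x)^+\,dx\,dy=-\frac{\rho Jt^3}6.$$

Now $v^3+\rho^3=1-3J$ and $\rho^2+v=1-J$. The main part of the coefficient of $\varepsilon^2$ in (12) is therefore

$$\frac{Jt^3}6\,(v^3+\rho^3-\rho^2-v)=-\frac{J^2t^3}3.$$

*Step 5: integration.* Together with (9), this proves for $t\le t_0$ that

$$P(\Delta>t)=e^{-J\varepsilon t^2/2}\Big(1-\frac{J^2\varepsilon^2t^3}3+O(n^{-9/8+\eta})\Big)+O(n^{-2+\eta}).\tag{15}$$

The inequality $E[Z]\le E[Z']$ and (12) show that $P(\Delta>t_0)$ is negligible. Moreover, $\Delta$ is at most $a_1$ plus the total remaining service requirement of customer $1$ and the customers present at time $0$. Its $L^2$ norm is thus polynomially bounded in $K$, so $E[(\Delta-t_0)^+]$ is negligible.

Integrating (15), and using $\int_0^\infty t^3e^{-J\varepsilon t^2/2}dt=2/(J\varepsilon)^2$, gives (8). Theorem 3(a) with $F(x)=x$ shows that $\rho_K^*\to1/2$. The uniform expansion (8) then gives the last two claims. ∎

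**Remark.** Treating the packets as independent gives a different constant, even if each has the exact delay law (F2). In that model,

$$-\ln P(\Delta>t)=\rho\int_0^tP(T\le s)\,ds=\frac{J\varepsilon t^2}2+\frac{\rho J\varepsilon^2t^3}6+O(\varepsilon^3t^4),\qquad t\le t_0.$$

The constant term becomes $-1/(3(1-\rho))$, which equals $-2/3$ only at $\rho=1/2$. The correlations created by the queues exactly cancel the dependence of this term on the load.

## VI. Conclusions

We have analyzed a chain of identical exponential FCFS links that carries Poisson updates of one process, with obsolete updates ignored at the station. Time reversal turns the age into a first exit time in a network without overtaking. For equally loaded satellites, the minimum average age is $\sqrt{2\pi K}-2/3+o(1)$, and in the limit the downlink should be busy half of the time. For profiles that behave like $x^a$ near the station, this fraction becomes $1/(1+a)$.

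We have not determined whether the optimal utilization of equally loaded nodes is monotone in $K$. Unequal link rates and packet losses also remain to be studied.
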